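\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,parskip}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Optimal Privacy-Utility Trade-off of\\ Personalized Peer-to-Peer Learning on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
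Agents who learn personalized models over a similarity graph lose accuracy when all their messages must be differentially private. We determine this loss for graph-regularized learning with convex Lipschitz losses. The characterization holds for every weighted graph and for unequal dataset sizes and privacy budgets. It is tight up to universal constants under concentrated privacy, and under $(\epsilon,\delta)$-privacy in the usual range of $\delta$. When agents have enough data, each contributes in proportion to its effective resistance in a grounded version of the graph. If the final models stay on the devices, this resistance is multiplied by the return probability of a random walk. The upper bound comes from a new asynchronous algorithm, and the lower bound applies to all interactive protocols. For smooth losses and growing datasets we also find the exact leading constant, including under pure differential privacy.
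\end{abstract}

\section{Introduction}

A phone or a medical sensor seldom records enough data to train a good model for its owner. Devices with similar owners could help each other, but their data may be too sensitive to hand to a server or to a peer. One way out is to let each device keep its own model and exchange only differentially private messages with its neighbors in a similarity graph. The noise added by one device then spreads to the others, so the price of privacy should depend on the shape of the network.

This framework is due to \citet{bellet}, who analyzed a noisy block coordinate descent algorithm. Their utility theorem sees the network through a strong convexity constant $\sigma$ and block smoothness constants, and after tuning the number of iterations it gives an error proportional to $1/\sigma^2$. The best analyses of private gradient and coordinate descent \citep{bst,mangold,maranjyan} reduce this to $1/\sigma$, but still charge the noise of every agent at the least favorable curvature. Nearly matching bounds without a trusted server are known when all agents learn one common model \citep{lowy}. To our knowledge, no lower bound was known for personalized models on a given graph.

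We ask for the smallest error that any private protocol can guarantee on a given network, and make three contributions. First, we give an asynchronous algorithm in which the noise of agent $i$ is charged at a rate $N_{ii}\le1/\sigma$ read off the Green function of the graph. Its error contains no condition number, and the loss need not be smooth. Second, we prove a matching lower bound for every graph and all interactive protocols. The optimal error is the value of a semidefinite program, which becomes an explicit sum over agents when each has enough data. On dense networks of $n$ agents it is smaller than the best previous bound by a factor as large as $n$. Third, for smooth losses we identify the exact asymptotic constant for all privacy parameters, including $\delta=0$.

Section~\ref{sec:algo} presents the problem and the algorithm without noise. Section~\ref{sec:priv} contains the private algorithm and the main results. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:ex} evaluates the rates on standard networks. All proofs are in the supplementary material.

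\section{Peer-to-Peer Personalized Learning with Averaged Gradients}\label{sec:algo}

\subsection{Problem Setting}

We follow the setting of \citet{bellet}. There are $n\ge2$ agents on a connected graph with symmetric weights $W_{ij}\ge0$, where $W_{ii}=0$ and $D_{ii}=\sum_jW_{ij}$. Agent $i$ holds a multiset $\cS_i$ of $m_i\ge1$ data points and learns a model $\Theta_i\in\R^p$. The loss $\ell(\theta;z)$ is convex and $L_0$-Lipschitz in $\theta$ for the Euclidean norm. This is implied by the bound $\|\nabla\ell\|_1\le L_0$ used in their work. The graph, the sizes and all parameters are public.

Matrices of size $n\times n$ act blockwise on stacked vectors in $\R^{np}$. We write $\ip xy_A=\sum_{i,j}A_{ij}\ip{x_i}{y_j}$ and $\|x\|_A^2=\ip xx_A$, and $U_i$ embeds $\R^p$ as the $i$-th block. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

\subsection{Objective Function}

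Given $\mu>0$, confidences $c_i>0$ and regularization parameters $\lambda_i\ge0$ that are not all zero, the agents minimize
\[
\Q(\Theta)=\frac12\sum_{i<j}W_{ij}\|\Theta_i-\Theta_j\|^2+\mu\sum_iD_{ii}c_i\Big(\frac1{m_i}\sum_{z\in\cS_i}\ell(\Theta_i;z)+\lambda_i\|\Theta_i\|^2\Big).
\]
Let $a_i=\mu D_{ii}c_i$, $b_i=a_iL_0$, $\Lambda=\diag(D_{ii}+2a_i\lambda_i)$ and $M=\Lambda-W$. Then
\[
\Q(\Theta)=\tfrac12\|\Theta\|_M^2+\sum_iF_i(\Theta_i),\qquad F_i(\theta)=\frac{a_i}{m_i}\sum_{z\in\cS_i}\ell(\theta;z),
\]
and $F_i$ is convex and $b_i$-Lipschitz. We denote the minimizer by $\Theta^\star$ and the minimum by $\Q^\star$. The matrix $M$ is positive definite and $M\preceq2\Lambda$. Let $\sigma$ be its smallest eigenvalue, and let $\omega\in(0,1]$ be the largest number with $\omega\Lambda\preceq M$. The Green function $\Gamma=M^{-1}=\sum_{k\ge0}(\Lambda^{-1}W)^k\Lambda^{-1}$ has nonnegative entries.

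The final models may be \emph{released}, in which case they must be private too, or \emph{retained} on the devices. We treat both cases at once by setting
\begin{equation}\label{eq:N}
H=\begin{cases}0&\text{(released)},\\ \Lambda^{-1}&\text{(retained)},\end{cases}\qquad C=\Gamma-H,\qquad N=CMC.
\end{equation}
The diagonal of $N$ has a simple meaning. Join each agent $i$ to a ground node by an edge of conductance $2a_i\lambda_i$. Then $\Gamma_{ii}$ is the effective resistance between $i$ and the ground. Let $\pi_i>0$ be the probability that the random walk started at $i$ returns to $i$ before it reaches the ground. The series above gives $\Gamma_{ii}=1/(\Lambda_{ii}(1-\pi_i))$, so that
\[
N_{ii}=\Gamma_{ii}\quad\text{(released)},\qquad N_{ii}=\Gamma_{ii}-1/\Lambda_{ii}=\pi_i\Gamma_{ii}\quad\text{(retained)}.
\]

\subsection{Non-Private Decentralized Algorithm}

\textbf{Time and communication models.} As in \citet{bellet}, agents wake up on independent Poisson clocks of equal rate, and messages are instantaneous. At each step $t$ the active agent is therefore uniform and independent of the past. The updates do not use $t$.

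\textbf{Algorithm.} Agent $i$ stores an aggregate $v_i$ of its neighbors' messages, an averaged gradient $y_i$ and an output model $\bar\Theta_i$, all initially zero. Its message is $\widetilde\Theta_i=v_i-y_i/\Lambda_{ii}$. Given a step size $\gamma$, the active agent $i$ proceeds as follows.
\begin{itemize}
\item \emph{Propagation step}: it sets $v_i\leftarrow\sum_jW_{ij}\widetilde\Theta_j/\Lambda_{ii}$.
\item \emph{Local step}: it computes a point $\theta_i$ and a subgradient $g_i\in\partial F_i(\theta_i)$. For released models, $\theta_i$ is the value of $\widetilde\Theta_i$ just before waking up, and $g_i$ is formed from a fixed choice of subgradient of each $\ell(\cdot;z)$. For retained models,
\[
\theta_i=\argmin_\theta\Big[F_i(\theta)+\tfrac12\Lambda_{ii}\|\theta-v_i\|^2\Big],\qquad g_i=\Lambda_{ii}(v_i-\theta_i).
\]
\item \emph{Update step}: it sets $\bar\Theta_i\leftarrow(1-\gamma)\bar\Theta_i+\gamma\theta_i$ and
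\begin{equation}\label{eq:upd}
y_i\leftarrow(1-\gamma)y_i+\gamma g_i.
\end{equation}
\item \emph{Broadcast step}: it sends the new $\widetilde\Theta_i$ to its neighbors.
\end{itemize}
Propagation does not touch the data and takes full steps, whereas the data enter slowly through \eqref{eq:upd}. The messages thus stay close to $-\Gamma y$. In effect the network preconditions the gradients by $\Gamma$, although no agent computes this matrix.

\textbf{Filtering.} Agents with very little data will need to pool their noisy gradients. For this we allow a public \emph{filter} $X\in\R^{n\times n}$ and define the messages by $\widetilde\Theta=v-\Lambda^{-1}Xy$. After its update, agent $i$ has $y_i$ relayed to every $j$ with $X_{ji}\ne0$, and these agents rebroadcast their messages. The algorithm above is the case $X=I$, which needs no relaying. Define
\[
R_i=(X^\top NX)_{ii},\qquad \bias(X)=\sup_{g:\ \|g_i\|\le b_i\ \forall i}\|(X-I)g\|_N^2,\qquad B=\max\Big\{b^\top\Gamma b,\ \sum_iR_ib_i^2\Big\}.
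\]
For $X=I$ we have $R_i=N_{ii}$ and $\bias(X)=0$.

\textbf{Convergence analysis.} Fix a tolerance $\nu>0$ with $\nu\ge\bias(X)$, and let $\kappa=\max\{1,4B/\nu\}$. If $X=I$ and $\nabla\ell(\cdot;z)$ is $L^{loc}$-Lipschitz for all $z$, we may instead take $\kappa=\max\{1,L^{loc}\max_ia_i/\sigma\}$, which does not depend on $\nu$. We always assume
\begin{equation}\label{eq:gamma}
0<\gamma\le\omega/(200\kappa).
\end{equation}

\begin{proposition}[Convergence rate]
After $T$ steps, $\E[\Q(\bar\Theta(T))-\Q^\star]\le2B(1-\frac\gamma{4n})^T+16\nu$.
\end{proposition}
\begin{proof}
Take zero noise in \eqref{eq:util} below.
\end{proof}

In the smooth case we can let $\nu\to0$, and the convergence is linear.

\section{Differentially Private Algorithm}\label{sec:priv}

\subsection{Privacy Model}

The adversary sees every message. Since we want lower bounds, we consider a general class of protocols. A \emph{protocol} has an arbitrary finite number of steps. Its transcript $\tau$ starts with public randomness, such as the clock schedule. At each step the transcript so far designates an agent, who appends a message computed from that transcript, its own dataset and its own independent random seed. A released model $\widehat\Theta_i$ is a function of $\tau$. A retained model may also depend on $\cS_i$ and on the seed of agent $i$. Communication need not follow the graph.

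Let $P,P'$ be the laws of $\tau$ on two inputs that differ by replacing one point of $\cS_i$. The protocol is $(\epsilon_i,\delta_i)$-differentially private (DP) for agent $i$ if $P(\cO)\le e^{\epsilon_i}P'(\cO)+\delta_i$ for all such inputs and all events $\cO$. It is $\rho_i$-zero-concentrated DP (zCDP) if the R\'enyi divergence of each order $r>1$ between $P$ and $P'$ is at most $r\rho_i$.

We use three results of \citet{bs}. Adding $\mathcal N(0,s^2I_p)$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. The parameters $\rho$ add up under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

For given budgets, the \emph{optimal utility loss} is
\[
\cE(\ell)=\inf_{\text{private protocols}}\ \sup_{\cS_1,\dots,\cS_n}\E[\Q(\widehat\Theta)-\Q^\star],\qquad \cE=\sup_{\ell\text{ convex, }L_0\text{-Lipschitz}}\cE(\ell).
\]

\subsection{Privacy-Preserving Scheme}

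We perturb \eqref{eq:upd} and leave the other steps unchanged:
\begin{equation}\label{eq:privupd}
y_i\leftarrow(1-\gamma)y_i+\gamma(g_i+\eta_i).
\end{equation}
Fix an integer $k_0$. An agent that has already woken up $k$ times draws
\begin{equation}\label{eq:noise}
\eta_i\sim\mathcal N\Big(0,\frac{2b_i^2}{m_i^2\rho_{i,k}}I_p\Big),\qquad\rho_{i,k}=\frac{\gamma\rho_i}{48}\,e^{-\gamma|k-k_0|/16}.
\end{equation}
The idea of a geometric budget allocation appears in Proposition~2 of \citet{bellet}, where it requires the global schedule. Rule \eqref{eq:noise} uses only a local counter.

\begin{theorem}[Differential privacy]\label{thm:priv}
For any number of steps, the scheme is $\rho_i$-zCDP for each agent $i$. If $\epsilon_i\le1$, $0<\delta_i\le1/4$ and $\rho_i=\epsilon_i^2/(8\log(1/\delta_i))$, it is $(\epsilon_i,\delta_i)$-DP.
\end{theorem}

We now turn to utility. Let $\eta_i(t)$ be the noise that agent $i$ would draw at step $t$.

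\begin{theorem}[Utility loss]\label{thm:util}
For any noise that is centered given the past and the identity of the active agent,
\begin{equation}\label{eq:util}
\E[\Q(\bar\Theta(T))-\Q^\star]\le2B\Big(1-\frac\gamma{4n}\Big)^T+16\nu+\frac{4\gamma^2}n\sum_{t=0}^{T-1}\sum_{i=1}^n\Big(1-\frac\gamma{4n}\Big)^{T-1-t}R_i\,\E\|\eta_i(t)\|^2.
\end{equation}
Suppose also that $\gamma\le1/\log(e+B/\nu)$, and use \eqref{eq:noise} with $k_0=\lceil\frac4\gamma\log(e+B/\nu)\rceil$ and $T=nk_0$. Then
\begin{equation}\label{eq:util2}
\E[\Q(\bar\Theta(T))-\Q^\star]\lesssim\nu+\sum_iR_ib_i^2\alpha_i^2,\qquad\text{where }\alpha_i^2=\frac p{m_i^2\rho_i}.
\end{equation}
\end{theorem}

The quantity $\alpha_i$ is, up to a constant, the relative error with which agent $i$ could release one gradient by spending its entire budget. With $X=I$ and $\nu$ small enough, the whole optimization therefore costs $O(\sum_iN_{ii}b_i^2\alpha_i^2)$.

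For comparison, Theorem~2 of \citet{bellet} needs about $L_{max}/\sigma$ updates per agent, where $L_{min}$ and $L_{max}$ are the extreme block smoothness constants of $\Q$. Combined with their privacy theorem, it gives the same sum with $N_{ii}$ replaced by $L_{max}^2/(\sigma^2L_{min})$, up to logarithms.\footnote{We restore a factor $p$, from the second moment of a $p$-dimensional Laplace vector, that is missing in their statement.} Later analyses of private coordinate descent replace it by $1/\sigma$ (see Section~\ref{sec:related}). We always have $N_{ii}\le1/\sigma$.

\subsection{Optimality}

For noise levels $\alpha=(\alpha_1,\dots,\alpha_n)$, define
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\max\big\{\tr(NZ):\ 0\preceq Z\preceq\diag(b_i^2\alpha_i^2),\ \ Z_{ii}\le b_i^2\text{ for all }i\big\}.
\end{equation}
Here $Z$ plays the role of a covariance matrix for the agents' gradients. The first constraint says that privacy hides these fluctuations, and the second that the Lipschitz bound allows them. Our main result is that \eqref{eq:Phi} is the price of privacy.

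\begin{theorem}[Optimal trade-off]\label{thm:opt}
The following holds for every graph, all $n,p,m_i,\mu,c_i,\lambda_i$, and both released and retained models.
\begin{enumerate}
\item[(a)] Under zCDP with budgets $0<\rho_i\le1$, we have $\cE\asymp\Phi(\alpha)$, where $\alpha_i^2=p/(m_i^2\rho_i)$.
\item[(b)] Under DP with $0<\epsilon_i\le1$ and $0<\delta_i\le(\epsilon_i/2p)^2$, we have $\Phi(\alpha^-)\lesssim\cE\lesssim\Phi(\alpha^+)$, where
\[
(\alpha_i^+)^2=\frac{p\log(1/\delta_i)}{m_i^2\epsilon_i^2},\qquad(\alpha_i^-)^2=\frac{p\,l_i}{m_i^2\epsilon_i^2},\qquad l_i=\max\big\{1,\min\{\log(1/\delta_i),p,m_i\epsilon_i\}\big\}.
\]
In particular, $\cE\asymp\Phi(\alpha^+)$ if $\log(1/\delta_i)\lesssim\min\{p,m_i\epsilon_i\}$ for all $i$.
\end{enumerate}
The upper bounds are attained by the scheme \eqref{eq:privupd} with a data-independent filter. The lower bounds hold already for linear losses.
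\end{theorem}

If all $\alpha_i\le1$, the maximum in \eqref{eq:Phi} is attained at $Z=\diag(b_i^2\alpha_i^2)$. The unfiltered algorithm, which communicates only between neighbors, is then optimal. In the tight range of part (b) this reads
\[
\cE\asymp\sum_{i=1}^n\frac{(\mu D_{ii}c_iL_0)^2\,p\log(1/\delta_i)}{m_i^2\epsilon_i^2}\times\begin{cases}\Gamma_{ii}&\text{(released)},\\ \pi_i\Gamma_{ii}&\text{(retained)}.\end{cases}
\]

Theorem~\ref{thm:opt} does not cover $\delta_i=0$, and its lower bound uses gradients bounded in Euclidean norm. For large datasets we can remove both restrictions and find the exact constant. Let $\cK\subset\R^p$ be a closed ball centered at the origin, for any norm. Call a law $P$ on $\R^p$ \emph{$(\epsilon,\delta)$-admissible} if $P(\cO)\le e^\epsilon P(\cO+s)+\delta$ for all Borel sets $\cO$ and all $s\in2\cK$. Let $V(\epsilon,\delta)$ be the infimum of $\int\|\xi\|^2dP(\xi)$ over such laws. This is the least variance of an additive noise that privatizes one sum of vectors from $\cK$.

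\begin{theorem}[Exact constant]\label{thm:exact}
Fix $W,p,\mu,c_i,\lambda_i$ and budgets $\epsilon_i>0$, $\delta_i\in[0,1)$. Let $m\to\infty$ with $m_i/m\to c_i$. Suppose that $\ell$ is convex and that its gradient takes values in $\cK$ and is Lipschitz, uniformly in $z$. For retained models, suppose that its Hessian is also Lipschitz, uniformly in $z$. Then
\[
\limsup_{m\to\infty}\ m^2\,\cE(\ell)\le\frac{\mu^2}2\sum_iD_{ii}^2N_{ii}\,V(\epsilon_i,\delta_i).
\]
For $\ell(\theta;z)=\ip\theta z$ with $z\in\cK$, the limit exists and equals the right-hand side.
\end{theorem}

In the Laplace setting of \citet{bellet}, $\cK$ is the $\ell_1$ ball of radius $L_0$, and $V(\epsilon,0)\le8pL_0^2/\epsilon^2$. To first order, then, an agent pays for a single gradient release, even under pure DP. The protocol behind Theorem~\ref{thm:exact} uses $O(\log^2m)$ rounds of communication between neighbors.

\begin{remark}
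For smooth losses and $X=I$, Theorem~\ref{thm:util} uses about $\kappa/\omega$ updates per agent, up to logarithms. This can exceed the number used by \citet{bellet}. Without smoothness, $\kappa$ grows like $B/\nu$. The filter, when one is needed, is computed beforehand from the whole graph. We have not optimized these costs or the universal constants.
\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Decentralized ML.} The objective and the propagation step come from \citet{vbt}. Recovering a primal point from averaged gradients is the principle of dual averaging \citep{nesterov}. Update \eqref{eq:upd}, and the use of a potential with primal and dual terms, are close to dual-free SDCA \citep{shalev}. Our analysis must also control the lag of asynchronous propagation and, for retained models, work in the possibly degenerate seminorm $\|\cdot\|_N$.

\textbf{DP in distributed learning.} \citet{bst} settled the worst-case rates of centralized private risk minimization up to logarithms. \citet{mangold} and \citet{maranjyan} analyzed private coordinate and block coordinate descent in diagonal norms. Applying these analyses to the $\sigma$-strongly convex function $\Q$, with noise calibrated agent by agent, gives $\sum_ib_i^2\alpha_i^2/\sigma$ up to logarithms. Diagonal rescaling does not help on the homogeneous networks of Section~\ref{sec:ex}.

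\citet{lowy} use our trust model for a single global model. Their bounds are tight up to logarithms over sequentially interactive or compositional protocols. \citet{liu} study mean-regularized personalization with released models, and analyze it for mean estimation. Retained models correspond to the billboard model of \citet{hsu}, which \citet{hu} apply to multi-task learning with client-level privacy.

\textbf{Lower bound techniques.} Our lower bound adapts the van Trees inequality \citep{gill}, which has been used under local and federated privacy by \citet{barnes}, \citet{cai} and \citet{auddy}. We borrow the padding of datasets from \citet{bst}, and the use of group privacy to gain $\log(1/\delta)$ from \citet{su}. Designing a linear filter by semidefinite duality follows \citet{jn}, who prove optimality up to logarithms in Gaussian models. What we add is a two-level prior that is correlated across the network and handles estimators with access to unprotected local data.

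Theorem~\ref{thm:exact} uses two further known ideas. One is the reduction to additive noise by averaging over translations \citep{gv}. The other is that gradient differences of smooth losses have small sensitivity \citep{arora}.

\section{Examples}\label{sec:ex}

Consider a $d$-regular graph with edge weights $1/d$. Take $\mu=c_i=L_0=1$, $2\lambda_i=\lambda\le1$ and a common noise level $\alpha\le1$, so that $\sigma=\lambda$. If $w_1,\dots,w_n$ are the eigenvalues of $W$, then
\[
\frac\Phi{\alpha^2}=\sum_k\frac1{1+\lambda-w_k}\quad\text{(released)},\qquad\frac\Phi{\alpha^2}=\sum_k\frac{w_k^2}{(1+\lambda)^2(1+\lambda-w_k)}\quad\text{(retained)}.
\]
Table~\ref{tab} follows from $\sum_kw_k^2=n/d$ and, for the cycle, $w_k=\cos(2\pi k/n)$. On the complete graph with retained models, the total price of privacy does not grow with the number of agents. On the cycle, retaining the models gains only a constant factor.

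\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Network&Bellet et al.&$1/\sigma$ bound&Optimal, released&Optimal, retained\\
\midrule
Complete graph&$n/\lambda^2$&$n/\lambda$&$n+1/\lambda$&$1/\lambda$\\
Expander&$n/\lambda^2$&$n/\lambda$&$n+1/\lambda$&$n/d+1/\lambda$\\
Cycle&$n/\lambda^2$&$n/\lambda$&$n/\sqrt\lambda+1/\lambda$&$n/\sqrt\lambda+1/\lambda$\\
\bottomrule
\end{tabular}
\caption{Order of the utility loss in units of $\alpha^2$. The first two columns omit logarithms, and the first assumes $L^{loc}=O(1)$. Expanders have a constant spectral gap.}\label{tab}
\end{table}

Now let $\alpha>1$ and let the graph be vertex-transitive. Averaging $Z$ over automorphisms turns the diagonal constraints in \eqref{eq:Phi} into $\tr Z\le n$. Hence $\Phi/\alpha^2$ is the sum of the largest $n/\alpha^2$ eigenvalues of $N$, with the last one counted fractionally.

\section{Conclusion}

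We determined how the cost of privacy in personalized peer-to-peer learning depends on the network, and gave an asynchronous algorithm that attains it. Outside the tight range of Theorem~\ref{thm:opt}(b), our bounds differ by a factor of order at most $\max_i\log(1/\delta_i)$. Under pure DP our characterization is only asymptotic and requires smoothness. Closing these gaps, minimizing communication, and passing from the empirical objective to the population risk remain open.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

We prove the four theorems in order. Notation introduced in a proof is local to that proof.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:priv}}

Condition on the schedule and reveal all the vectors $g_i+\eta_i$. Every message is a function of these vectors, and so is $\bar\Theta$ in the released case. Given the vectors revealed so far, $g_i$ depends on the data only through $\cS_i$.

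We claim that $g_i$ has sensitivity at most $2b_i/m_i$. For released models this is immediate. For retained models, let $F_i,F_i'$ come from neighboring datasets, and let $\theta,\theta'$ be the corresponding local minimizers. Adding the two strong convexity inequalities gives
\[
\Lambda_{ii}\|\theta-\theta'\|^2\le(F_i-F_i')(\theta')-(F_i-F_i')(\theta)\le\frac{2b_i}{m_i}\|\theta-\theta'\|,
\]
which proves the claim.

The update with counter $k$ is thus $\rho_{i,k}$-zCDP. Since $\sum_{k\in\mathbb Z}e^{-s|k|}\le1+2/s$, we have $\sum_k\rho_{i,k}\le\rho_i(\gamma+32)/48\le\rho_i$. Finally, the stated choice of $\rho_i$ gives $\rho_i+2\sqrt{\rho_i\log(1/\delta_i)}\le\epsilon_i(1/8+1/\sqrt2)\le\epsilon_i$. \qed

\subsection{Proof of Theorem~\ref{thm:util}}

Since $0\prec M\preceq2\Lambda$, the map $I-\Lambda^{-1}M$ is nonexpansive for $\|\cdot\|_M$. Writing $C_1=\Gamma-\Lambda^{-1}=(I-\Lambda^{-1}M)\Gamma$, we obtain in both cases of \eqref{eq:N}
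\begin{equation}\label{eq:order}
C_1MC_1\preceq N\preceq\Gamma,\qquad HMH\preceq2H.
\end{equation}
Let $y^\star=-M\Theta^\star$, so that $y_i^\star\in\partial F_i(\Theta_i^\star)$, and let $R=\diag(R_i)$. Fix the state before a step. For every $i$, let $\theta_i,g_i$ be what agent $i$ would compute if it woke up. In both cases $\theta=(I-HM)\widetilde\Theta-Hg$. Put
\[
x=\theta-\Theta^\star,\quad q=g-y^\star,\quad d=Xy-y^\star,\quad h=g-y,\quad\Delta=\widetilde\Theta+\Gamma Xy=v+C_1Xy,
\]
and
\[
G=\ip xq+\tfrac12\|x\|_M^2,\qquad G'=G+\nu.
\]
By convexity, $\ip{x_i}{q_i}\ge0$ and $\Q(\theta)-\Q^\star\le G$. The choice of $\kappa$ ensures that
\begin{equation}\label{eq:kappa}
\max\{\|q\|_\Gamma^2,\|q\|_R^2\}\le\kappa G'.
\end{equation}
Indeed, $\|q_i\|\le2b_i$ and $\Gamma$ has nonnegative entries, so both terms are at most $4B$. In the smooth case with $X=I$, use instead $\Gamma,R\preceq I/\sigma$ and the cocoercivity inequality $\|q_i\|^2\le a_iL^{loc}\ip{x_i}{q_i}$.

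The next lemma is the reason for the choice of $N$.

\begin{lemma}\label{lem:key}
$\ip dq_N\le\frac12\|d\|_N^2-G+\frac14G'+3\kappa\|\Delta\|_M^2$.
\end{lemma}
\begin{proof}
Let $\Delta'=(I-HM)\Delta$, so that $\|\Delta'\|_M\le\|\Delta\|_M$. We have $\theta=\Delta'-CXy-Hg$ and $\Theta^\star=-Cy^\star-Hy^\star$. Hence $Cd+Hq=\Delta'-x$. Using $MC=I-MH$, polarization and \eqref{eq:order},
\begin{align*}
\ip dq_N&=\ip{Cd}q-\ip{Cd}{Hq}_M\\
&=\ip{\Delta'-x}q-\|q\|_H^2+\tfrac12\|d\|_N^2+\tfrac12\|Hq\|_M^2-\tfrac12\|\Delta'-x\|_M^2\\
&\le\tfrac12\|d\|_N^2-G+\ip{\Delta'}{q+Mx}.
\end{align*}
By \eqref{eq:kappa}, $\|q+Mx\|_\Gamma^2=\|q\|_\Gamma^2+2G\le3\kappa G'$. The last inner product is therefore at most $\|\Delta\|_M\sqrt{3\kappa G'}\le3\kappa\|\Delta\|_M^2+G'/4$.
\end{proof}

For a function of the state, let $\cD[\cdot]$ denote $n$ times its expected increment in one step, given the past. Let $\Xi=\sum_iR_i\,\E[\|\eta_i\|^2\mid\text{past}]$. We bound four such drifts.

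\textbf{Filtered gradients.} If $i$ wakes up, $d$ increases by $\gamma XU_i(h_i+\eta_i)$. Also $Xh=q-d+r$, where $r=(X-I)g$ satisfies $\|r\|_N^2\le\nu$. Lemma~\ref{lem:key} and $\ip dr_N\le\frac14\|d\|_N^2+\nu$ give
\begin{align}
\cD\big[\tfrac12\|d\|_N^2\big]&=\gamma\ip d{Xh}_N+\tfrac{\gamma^2}2(\|h\|_R^2+\Xi)\nonumber\\
&\le\gamma\big(-\tfrac14\|d\|_N^2-G+\tfrac14G'+\nu+3\kappa\|\Delta\|_M^2\big)+\tfrac{\gamma^2}2(\|h\|_R^2+\Xi).\label{eq:d1}
\end{align}

\textbf{Propagation lag.} Let $P_i\Delta=U_i(M\Delta)_i/\Lambda_{ii}$ be the $M$-orthogonal projection of $\Delta$ onto the $i$-th block. The propagation step subtracts $P_i\Delta$ from $\Delta$, and the update step adds $\gamma C_1XU_i(h_i+\eta_i)$. With $f_i=\gamma C_1XU_ih_i$, we have
\[
\|\Delta-P_i\Delta+f_i\|_M^2\le\|\Delta\|_M^2-\tfrac12\|P_i\Delta\|_M^2+2\ip\Delta{f_i}_M+3\|f_i\|_M^2.
\]
Moreover $\sum_i\|P_i\Delta\|_M^2=\|M\Delta\|_{\Lambda^{-1}}^2\ge\omega\|\Delta\|_M^2$. Summing over $i$ and using \eqref{eq:order},
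\[
\cD[\|\Delta\|_M^2]\le-\tfrac\omega2\|\Delta\|_M^2+2\gamma\|\Delta\|_M\|Xh\|_N+3\gamma^2\|h\|_R^2+\gamma^2\Xi.
\]
The second term is at most $\frac\omega4\|\Delta\|_M^2+\frac{4\gamma^2}\omega\|Xh\|_N^2$, and $\|Xh\|_N^2\le3\kappa(2G'+\|d\|_N^2)$ by \eqref{eq:kappa}. Condition \eqref{eq:gamma} now gives
\begin{equation}\label{eq:d2}
\cD[\|\Delta\|_M^2]\le-\tfrac\omega4\|\Delta\|_M^2+\gamma\big(\tfrac18G'+\tfrac1{16}\|d\|_N^2\big)+3\gamma^2\|h\|_R^2+\gamma^2\Xi.
\end{equation}

\textbf{Local gradients.} Let $Y=\|y-y^\star\|_R^2$. Expanding the squared norm of a convex combination gives
\begin{equation}\label{eq:d3}
\cD[Y]=\gamma\big(\|q\|_R^2-Y-(1-\gamma)\|h\|_R^2\big)+\gamma^2\Xi.
\end{equation}

\textbf{Output.} Since $\gamma\Lambda\preceq M$,
\[
\cD\big[\tfrac12\|\bar\Theta\|_M^2\big]=\gamma\ip{\bar\Theta}{\theta-\bar\Theta}_M+\tfrac{\gamma^2}2\|\theta-\bar\Theta\|_\Lambda^2\le\tfrac\gamma2\big(\|\theta\|_M^2-\|\bar\Theta\|_M^2\big).
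\]
Together with the convexity of each $F_i$, this shows that $E=\Q(\bar\Theta)-\Q^\star$ satisfies
\begin{equation}\label{eq:d4}
\cD[E]\le\gamma(G-E).
\end{equation}

\textbf{Combining the drifts.} Let $\Psi=\frac12\|d\|_N^2+\|\Delta\|_M^2+4\gamma Y+\frac12E$, and add \eqref{eq:d1}--\eqref{eq:d4} with weights $1,1,4\gamma,\frac12$. By \eqref{eq:gamma}:
\begin{itemize}
\item the coefficient of $\|h\|_R^2$ is $\gamma^2(\frac72-4(1-\gamma))\le0$;
\item the coefficient of $\|\Delta\|_M^2$ is $3\kappa\gamma-\omega/4\le-\gamma/4$, and that of $\|d\|_N^2$ is $-3\gamma/16$;
\item the terms in $G$, $G'$, $\nu$ and $\|q\|_R^2$ total at most $\gamma(-\frac12G+\nu+(\frac38+4\gamma\kappa)G')\le2\gamma\nu$.
\end{itemize}
Therefore
\[
\cD[\Psi]\le-\tfrac\gamma4\Psi+2\gamma\nu+2\gamma^2\Xi.
\]
Initially $\Delta=0$, $\|d\|_N^2\le B$ and $Y\le B$. Also $E\le\frac12\|g^0\|_\Gamma^2\le B/2$, where $g^0$ is a subgradient of $\Q$ at $0$. So $\Psi(0)\le B$. Unrolling the recursion and using $E\le2\Psi$ proves \eqref{eq:util}.

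\textbf{The noise schedule.} Let $s=\gamma/16$. Our assumptions give $k_0\gamma^2\le5$. At step $t<T=nk_0$, the counter $k$ of an agent is binomial with mean $t/n$, so $\E e^{\pm s(k-t/n)}\le e^{k_0s^2}\le2$. Hence $\E e^{s|k-k_0|}\le4e^{s(T-t)/n}$, and \eqref{eq:noise} gives
\[
\E\|\eta_i(t)\|^2\le\frac{384\,b_i^2\alpha_i^2}\gamma\,e^{s(T-t)/n}.
\]
Since $\sum_{j\ge0}e^{-4sj/n}e^{s(j+1)/n}\lesssim n/\gamma$, the last term of \eqref{eq:util} is $\lesssim\sum_iR_ib_i^2\alpha_i^2$. The first term is at most $2\nu$. This proves \eqref{eq:util2}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}: Upper Bound}

Let $\Omega=\diag(b_i^2\alpha_i^2)$ and $\mathcal C=\{\Sigma\succeq0:\Sigma_{ii}\le b_i^2\ \forall i\}$. Define
\[
f(X,\Sigma)=\tr\big(N[(X-I)\Sigma(X-I)^\top+X\Omega X^\top]\big).
\]
The Gram matrix of any $g$ with $\|g_i\|\le b_i$ lies in $\mathcal C$. Thus $\bias(X)+\sum_iR_ib_i^2\alpha_i^2\le\max_{\Sigma\in\mathcal C}f(X,\Sigma)$.

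For $X=\Sigma(\Sigma+\Omega)^{-1}$, the positive semidefinite matrix in brackets equals
\[
Z=\Sigma-\Sigma(\Sigma+\Omega)^{-1}\Sigma=\Omega-\Omega(\Sigma+\Omega)^{-1}\Omega.
\]
It satisfies $Z\preceq\Sigma$ and $Z\preceq\Omega$, so it is feasible in \eqref{eq:Phi}. The function $f$ is continuous, convex in $X$ and affine in $\Sigma$, and $\mathcal C$ is convex and compact. Sion's minimax theorem gives
\[
\inf_X\max_{\Sigma\in\mathcal C}f=\max_{\Sigma\in\mathcal C}\inf_Xf\le\Phi(\alpha).
\]
As $\Phi(\alpha)>0$, some $X$ has $\max_\Sigma f\le2\Phi(\alpha)$. Apply Theorems~\ref{thm:priv} and~\ref{thm:util} with this filter and $\nu=2\Phi(\alpha)$. For part (b), note that $\Phi$ is monotone in $\alpha$ and that $\Phi(c\alpha)\le c^2\Phi(\alpha)$ for $c\ge1$. The same observation gives the last assertion of (b) from the two bounds. \qed

\subsection{Proof of Theorem~\ref{thm:opt}: Lower Bound}

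We use the loss $\ell(\theta;z)=\ip\theta z$ with $\|z\|\le L_0$. Then $F_i(\theta)=\ip{x_i}\theta$ with $x_i=\frac{a_i}{m_i}\sum_{z\in\cS_i}z$, and $\Theta^\star=-\Gamma x$. Fix a private protocol and let the data be random. Put
\[
u=\widehat\Theta+Hx,\qquad\Delta=\widehat\Theta-\Theta^\star=u+Cx,\qquad\cR=\E\|\Delta\|_M^2=2\,\E[\Q(\widehat\Theta)-\Q^\star].
\]
We may assume $\cR<\infty$. We start with two lemmas.

\begin{lemma}\label{lem:split}
Let $w,\zeta_1,\dots,\zeta_n$ be auxiliary variables drawn together with the data, independently of the protocol's randomness. Suppose that the pairs $(\cS_i,\zeta_i)$ are independent given $w$. Then the triples $(u_i,x_i,\zeta_i)$ are independent given $(w,\tau)$. Moreover, writing $Y^\perp=Y-\E[Y\mid w,\tau]$,
\[
\cR\ge\sum_i\big(\Lambda_{ii}\,\E\|u_i^\perp\|^2+N_{ii}\,\E\|x_i^\perp\|^2\big).
\]
\end{lemma}
\begin{proof}
Given $w$ and the public randomness, the tuples $(\cS_i,\zeta_i,\text{seed}_i)$ have a product law. Given the earlier messages, each new message is a function of a single tuple, so conditioning on it preserves the product form. This is the usual rectangle property of protocols. Given $\tau$, the pair $(u_i,x_i)$ is a function of the $i$-th tuple, which proves the first claim. Consequently,
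\[
\cR\ge\E\|\Delta^\perp\|_M^2=\sum_i\big(\Lambda_{ii}\E\|u_i^\perp\|^2+2(MC)_{ii}\E\ip{u_i^\perp}{x_i^\perp}+N_{ii}\E\|x_i^\perp\|^2\big).
\]
The middle terms vanish, because $u^\perp=0$ for released models and $(MC)_{ii}=0$ for retained models.
\end{proof}

\begin{lemma}\label{lem:mi}
Let $\xi\in\{\pm1\}^p$ take each value with probability at least $4^{-p}$. Suppose that the conditional laws $P_\xi$ of $\tau$ satisfy $P_\xi(\cO)\le e^\epsilon P_{\xi'}(\cO)+\delta$ for all $\xi,\xi',\cO$. Then the mutual information of $\xi$ and $\tau$ is at most $\min\{\epsilon,(e^\epsilon-1)^2\}+4p\delta$.
\end{lemma}
\begin{proof}
Let $\bar P$ be the law of $\tau$, and let $r=dP_\xi/d\bar P\le4^p$. Averaging the hypothesis over either argument shows that $(r-e^\epsilon)_+$ and $(e^{-\epsilon}-r)_+$ have $\bar P$-integrals at most $\delta$. For $0\le r\le4^p$,
\begin{align*}
r\log r&\le\epsilon r+(1+p\log4)(r-e^\epsilon)_+,\\
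r\log r-r+1&\le(e^\epsilon-1)^2+p\log4\,(r-e^\epsilon)_++2(e^{-\epsilon}-r)_+.
\end{align*}
For $r\le e^\epsilon$ the first inequality is trivial, and the second follows from $r\log r-r+1\le(r-1)^2$. For $r>e^\epsilon$ both follow by comparing derivatives. Integrate against $\bar P$ and average over $\xi$.
\end{proof}

Write $\alpha$ for $\alpha^-$ in case (b), and let $Z$ be feasible in \eqref{eq:Phi}. It suffices to construct a prior under which $\cR\gtrsim\tr(NZ)$.

\textbf{Step 1: groups of identical points.} For each agent we choose a group size $k_i\le m_i$ and a number $\iota_i$ with the following property. If $k_i$ points of $\cS_i$ equal $L_0\xi/\sqrt p$, where $\xi$ is as in Lemma~\ref{lem:mi} and independent of the other data, then the mutual information of $\xi$ and $\tau$ is at most $\iota_i$.
\begin{itemize}
\item In case (a), take $k_i=1$ and $\iota_i=\rho_i$. This works because $\rho_i$ bounds the Kullback--Leibler divergence between neighboring inputs.
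\item In case (b) with $l_i\le2400$, take $k_i=1$ and $\iota_i=4\epsilon_i^2$, by Lemma~\ref{lem:mi}.
\item In case (b) with $l_i>2400$, take $k_i=\lfloor l_i/(2400\epsilon_i)\rfloor$. Group privacy gives the parameters $k_i\epsilon_i$ and $k_ie^{k_i\epsilon_i}\delta_i\le k_i\sqrt{\delta_i}\le k_i\epsilon_i/(2p)$. By Lemma~\ref{lem:mi} we may take $\iota_i=3k_i\epsilon_i\le p/800$.
\end{itemize}
In all cases $pk_i^2/(m_i^2\iota_i)\asymp\alpha_i^2$. Define
\[
\bar m_i=\max\Big\{1,\Big\lfloor\min\Big\{\frac{m_i}{k_i},\sqrt{\frac p{800\iota_i}}\Big\}\Big\rfloor\Big\},\qquad t_i=\frac{b_ik_i\bar m_i}{m_i},\qquad I_i=\frac{2\bar m_i^2\iota_i}p.
\]
Then $t_i\gtrsim b_i\min\{1,\alpha_i\}$ and $I_i\lesssim t_i^2/(b_i^2\alpha_i^2)$. Furthermore,
\begin{equation}\label{eq:cases}
I_i\le1/400\qquad\text{or}\qquad k_i=\bar m_i=1.
\end{equation}
Since $Z_{ii}\le b_i^2\min\{1,\alpha_i^2\}$ and $Z\preceq\diag(b_i^2\alpha_i^2)$, there is a universal $c>0$ such that $\Sigma=c\,\diag(t)^{-1}Z\diag(t)^{-1}$ satisfies
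\begin{equation}\label{eq:Sigma}
\Sigma_{ii}\le1,\qquad\Sigma\preceq\diag(1/I_i).
\end{equation}

\textbf{Step 2: the prior.} Draw independent $w\sim\mathcal N(0,\Sigma\otimes I_p)$ and $\zeta\sim\mathcal N(0,I_{np})$, and let $v=w+\zeta$. Let $\varphi_i(s)=\frac12e^{(\Sigma_{ii}-1)/2}\sin s$, applied coordinatewise. Both $|\varphi_i|$ and $|\varphi_i'|$ are at most $1/2$. Given $v$, draw $\xi_{ij}\in\{\pm1\}^p$ with mean $\varphi_i(v_i)$ for $j\le\bar m_i$, with all signs independent. The dataset $\cS_i$ contains $k_i$ copies of each $L_0\xi_{ij}/\sqrt p$ and is completed with zeros.

Lemma~\ref{lem:split} applies to this prior. We have $x_i=\frac{t_i}{\bar m_i\sqrt p}\sum_j\xi_{ij}$, so $\|x_i\|\le t_i$. Each coordinate of $v_i$ has variance $1+\Sigma_{ii}$, so Gaussian integration by parts gives
\begin{equation}\label{eq:corr}
\E\ip{x_i}{\zeta_i}=t_i\sqrt p\ \E\varphi_i'(v_{i1})=\frac{t_i\sqrt p}{2e}.
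\end{equation}

\textbf{Step 3: the transcript says little about $\zeta$.} Let $s=\E[\zeta\mid w,\tau]$. The transcript depends on $\zeta$ only through the finitely many signs. Integrating by parts in $\zeta_i$ for fixed $w$ gives
\[
s_i=\E\big[\nabla_{v_i}\log\Pr(\xi\mid v)\ \big|\ w,\tau\big]=\E\Big[\frac{\varphi_i'(v_i)}{1-\varphi_i(v_i)^2}\sum_j\big(\xi_{ij}-\varphi_i(v_i)\big)\ \Big|\ w,\tau\Big],
\]
where products are coordinatewise. The fraction is at most $1$ in absolute value.

For a product law $P$ and any law $P'$ on $\{\pm1\}^p$, Hoeffding's lemma and the variational formula for relative entropy give $\|\E_{P'}\xi-\E_P\xi\|^2\le2\,\mathrm{KL}(P'\|P)$. Applying Step~1 conditionally on $v$, we obtain
\[
\E\big\|\E[\xi_{ij}\mid v,\tau]-\varphi_i(v_i)\big\|^2\le2\iota_i.
\]
Given $v$, the pair $(\xi,\tau)$ is independent of $w$. Conditioning first on $(w,v,\tau)$, and using the Jensen and triangle inequalities, we conclude that
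\begin{equation}\label{eq:fisher}
\E\|s_i\|^2\le2\bar m_i^2\iota_i=pI_i.
\end{equation}

\textbf{Step 4: diagonal estimates.} Define diagonal matrices $J,K,E$ by
\[
J_i=\frac{\E\ip{x_i}{\zeta_i^\perp}}{\sqrt p},\qquad K_i=\frac{\E\ip{u_i}{\zeta_i^\perp}}{\sqrt p},\qquad E_i=\frac{\E\ip{x_i}{s_i}}{\sqrt p}.
\]
By \eqref{eq:corr} and \eqref{eq:fisher}, $J_i+E_i=t_i/(2e)$ and $|E_i|\le t_i\sqrt{I_i}$. By Cauchy--Schwarz, $J_i^2\le\E\|x_i^\perp\|^2$ and $K_i^2\le\E\|u_i^\perp\|^2$.

We claim that $\E\|x_i^\perp\|^2\ge t_i^2/64$. In the first case of \eqref{eq:cases}, this follows from $J_i\ge t_i(\frac1{2e}-\frac1{20})\ge t_i/8$. In the second case, $x_i=t_i\xi_{i1}/\sqrt p$ comes from a single data point. The transcripts of neighboring inputs are within total variation distance $3/4$: the distance is at most $\sqrt{\rho_i/2}$ in case (a), and at most $1-e^{-\epsilon_i}(1-\delta_i)$ in case (b). Given $v$, each sign has probability at least $1/4$. Any guess of a coordinate of $\xi_{i1}$ from $(w,v,\tau)$ is therefore wrong with probability at least $1/16$, and $\E\|x_i^\perp\|^2\ge t_i^2/16$. This proves the claim, and Lemma~\ref{lem:split} yields
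\begin{equation}\label{eq:diag}
\sum_i\Lambda_{ii}K_i^2\le\cR,\qquad\sum_iN_{ii}t_i^2\le64\cR.
\end{equation}

\textbf{Step 5: a van Trees argument.} For random stacked vectors, let $[Y,Y']$ be the $n\times n$ matrix with entries $\E\ip{Y_i}{Y'_j}$. Consider the test vector
\[
Y=w-\Sigma s=(w-\Sigma\zeta)+\Sigma\zeta^\perp.
\]
By Lemma~\ref{lem:split}, $[\zeta^\perp,\zeta^\perp]$ is diagonal, and hence so is $[s,s]=pI-[\zeta^\perp,\zeta^\perp]$. Also $\E[s\mid w]=0$. From \eqref{eq:Sigma} and \eqref{eq:fisher},
\[
[Y,Y]=p\Sigma+\Sigma[s,s]\Sigma\preceq2p\Sigma.
\]
The centered vector $w-\Sigma\zeta$ is jointly Gaussian with $v$ and uncorrelated with it. It is therefore independent of the data and of $\Delta$, even when the models use unprotected local data. By Lemma~\ref{lem:split}, $[u,\zeta^\perp]$ and $[x,\zeta^\perp]$ are diagonal. Hence
\[
[\Delta,Y]=[\Delta,\zeta^\perp]\Sigma=\sqrt p\,A\Sigma,\qquad\text{where }A=K+CJ.
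\]
Define a seminorm on matrices by $|A|^2=\tr(MA\Sigma A^\top)$. Cauchy--Schwarz gives
\[
\sqrt p\,|A|^2=\E\ip\Delta{AY}_M\le\sqrt{\cR}\,\sqrt{2p}\,|A|,
\]
so $|A|^2\le2\cR$. Next, $M\preceq2\Lambda$, \eqref{eq:Sigma} and \eqref{eq:diag} give
\[
|K|^2\le2\sum_i\Lambda_{ii}K_i^2\Sigma_{ii}\le2\cR,\qquad|CE|^2=\tr(NE\Sigma E)\le\sum_i\frac{N_{ii}E_i^2}{I_i}\le64\cR.
\]
Since $C\diag(t)=2e\,(A-K+CE)$, the triangle inequality gives
\[
c\,\tr(NZ)=|C\diag(t)|^2\le(22e)^2\,\cR.
\]
Maximizing over $Z$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters, but are uniform over datasets.

\textbf{Lower bound.} Take the linear loss, and let $z_1,z_2,\dots$ be distinct nonzero points that are dense in $\cK$. Let $J=\lfloor\min_i\sqrt{m_i}\rfloor$. Independently for each $i$ and each $l\le J$, put a number of copies of $z_l$ in $\cS_i$ that is uniform on $\{0,\dots,J-1\}$. Complete the datasets with zeros, and let $Y_i=\sum_{z\in\cS_i}z$. Lemma~\ref{lem:split}, with constant $w$ and $\zeta$, gives for any protocol
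\[
\E[\Q(\widehat\Theta)-\Q^\star]\ge\frac12\sum_iN_{ii}\frac{a_i^2}{m_i^2}\,\E\big\|\E[Y_i\mid\tau]-Y_i\big\|^2.
\]
Consider any sequence of private protocols indexed by $m$. Fix $i$ and let $P_m$ be the law of $\E[Y_i\mid\tau]-Y_i$. For distinct $l,l'\le J$, replacing one copy of $z_l$ by $z_{l'}$ is a measure-preserving bijection between two sets of datasets of prior probability at least $1-2/J$. Privacy therefore implies
\[
P_m(\cO)\le e^{\epsilon_i}P_m(\cO+z_l-z_{l'})+\delta_i+2/J.
\]
Along any subsequence with bounded second moments, $(P_m)$ is tight and has a weak limit point $P$. The inequality extends from sets to $[0,1]$-valued functions, and it passes to the limit for continuous ones. By density it then holds for $P$ and all shifts in $2\cK$, and by regularity for all Borel sets. So $P$ is $(\epsilon_i,\delta_i)$-admissible. Second moments are lower semicontinuous, hence $\liminf_m\int\|\xi\|^2dP_m\ge V(\epsilon_i,\delta_i)$. It remains to note that $ma_i/m_i\to\mu D_{ii}$.

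\textbf{Setting aside some budget.} We show that $V(\epsilon',\delta)\to V(\epsilon,\delta)$ as $\epsilon'\uparrow\epsilon$. Let $P$ be $(\epsilon,\delta)$-admissible with finite second moment. Let $L$ be a product Laplace law that is $(\epsilon/2,0)$-admissible. Then $P'=P*L$ is also $(\epsilon/2,0)$-admissible. Averaging the admissibility of $P$ over $2\cK$ gives $P(\cO)\le cP'(\cO)+\delta$ with $c=e^\epsilon/L(2\cK)$. For $P_t=(1-t)P+tP'$, $h=e^\epsilon-e^{\epsilon'}$ and $s\in2\cK$, it follows that
\[
P_t(\cO)\le e^{\epsilon'}P_t(\cO+s)+(1-t+h)\delta+\big(hc-t(e^{\epsilon'}-e^{\epsilon/2})\big)P'(\cO+s).
\]
For each $t\in(0,1)$, the law $P_t$ is thus $(\epsilon',\delta)$-admissible once $\epsilon'$ is close enough to $\epsilon$. Letting $t\to0$ proves the claim.

Translation preserves admissibility. We can therefore choose $\epsilon_i'<\epsilon_i$ and independent centered vectors $\xi_i$ with $(\epsilon_i',\delta_i)$-admissible laws, such that $\E\|\xi_i\|^2$ is arbitrarily close to $V(\epsilon_i,\delta_i)$.

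\textbf{A subroutine.} Run $\lceil\log^2m\rceil$ steps of gradient descent, with step size the inverse of a data-independent smoothness bound for $\Q$. Each agent adds Laplace noise to its block of the gradient, with total pure budget $(\epsilon_i-\epsilon_i')/2$. Suppose each gradient has sensitivity $O(s/m)$. Then, outside an event of probability $o(m^{-2})$, all noise vectors have norm $O(s\log^4m/m)$. The gradient map is a contraction with a ratio independent of $m$, so the iterates stay within $O(s\log^4m/m)$ of the noiseless ones. We use the subroutine twice, and work outside the two exceptional events.

\textbf{The protocol.} It has three phases.
\begin{enumerate}
\item Run the subroutine from $0$, with $s=1$. Its output satisfies $\|\Theta^0-\Theta^\star\|=O(\log^4m/m)$.
\item Agent $i$ publishes the projection $h_i$ of $\nabla F_i(\Theta_i^0)+a_i\xi_i/m_i$ onto the Euclidean ball of radius $m^{-2/3}$ around $-(M\Theta^0)_i$.
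\item Run the subroutine from $\Theta^0$, with $\nabla F_i(\theta)$ replaced by
\[
h_i+\frac{a_i}{m_i}\sum_{z\in\cS_i}\mathrm{clip}\big(\nabla\ell(\theta;z)-\nabla\ell(\Theta_i^0;z)\big),
\]
where clip projects onto the centered Euclidean ball of radius $s=m^{-1/2}$. Project each block of the result onto a fixed ball that contains the unit neighborhood of every possible $\Theta_i^\star$, and call the result $\Theta^1$.
\end{enumerate}
By basic composition, the protocol is $(\epsilon_i,\delta_i)$-DP for each agent.

Let $r_i=h_i-\nabla F_i(\Theta_i^0)$. In Phase~2, $\nabla F_i(\Theta_i^0)$ is within $O(\log^4m/m)$ of the center of the ball. So for large $m$,
\begin{equation}\label{eq:r}
\|r_i\|\le\min\{2m^{-2/3},\,a_i\|\xi_i\|/m_i\},\qquad r_i=a_i\xi_i/m_i\ \text{ if }\|\xi_i\|\le m^{1/4}.
\end{equation}
Without clipping, Phase~3 is the subroutine applied to $\Q+\ip r\cdot$, whose minimizer is within $O(m^{-2/3})$ of $\Theta^0$. Its iterates then stay within $O(m^{-2/3})=o(s)$ of $\Theta^0$. By induction on the steps, clipping never takes effect for large $m$, and neither does the final projection. Consequently
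\[
\|\Theta^1-\Theta^\star\|=O(m^{-2/3}),\qquad\nabla\Q(\Theta^1)=-r+o(1/m).
\]

\textbf{The output.} Strong convexity with respect to $\|\cdot\|_M$ gives $\Q(\Theta)-\Q^\star\le\frac12\|\nabla\Q(\Theta)\|_\Gamma^2$ for all $\Theta$. For released models, output $\widehat\Theta=\Theta^1$.

For retained models, let $\widehat\Theta_i$ minimize $\Q$ over block $i$, with the other blocks fixed at $\Theta^1$. Then
\[
\Lambda_{ii}(\widehat\Theta_i-\Theta_i^1)+\nabla F_i(\widehat\Theta_i)-\nabla F_i(\Theta_i^1)=-[\nabla\Q(\Theta^1)]_i=r_i+o(1/m).
\]
Monotonicity of $\nabla F_i$ gives $\|\widehat\Theta_i-\Theta_i^1\|=O(m^{-2/3})$. A Taylor expansion at $\Theta_i^\star$, with remainder $O(m^{-4/3})$, then gives
\[
\Lambda_{ii}(\widehat\Theta_i-\Theta_i^1)=A_ir_i+o(1/m),\qquad A_i=\Lambda_{ii}\big(\Lambda_{ii}I_p+\nabla^2F_i(\Theta_i^\star)\big)^{-1}.
\]
Moreover $\nabla\Q(\widehat\Theta)=W(\Theta^1-\widehat\Theta)$ and $N=\Lambda^{-1}W\Gamma W\Lambda^{-1}$.

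Setting $A_i=I_p$ for released models, we have shown in both cases that
\[
\Q(\widehat\Theta)-\Q^\star\le\tfrac12\big\|(A_ir_i)_i+o(1/m)\big\|_N^2,
\]
where, for fixed data, the $A_i$ are deterministic and have operator norm at most $1$. By \eqref{eq:r} and dominated convergence, $mr_i-\mu D_{ii}\xi_i$, restricted to the complement of the exceptional events, tends to zero in $L^2$ uniformly over datasets. The output is always bounded, so the exceptional events contribute $o(m^{-2})$. Since the $\xi_i$ are independent and centered,
\[
\limsup_{m\to\infty}\ m^2\sup_{\cS_1,\dots,\cS_n}\E[\Q(\widehat\Theta)-\Q^\star]\le\frac{\mu^2}2\sum_iD_{ii}^2N_{ii}\,\E\|\xi_i\|^2.
\]
Letting $\E\|\xi_i\|^2$ decrease to $V(\epsilon_i,\delta_i)$ finishes the proof. \qed

\end{document}
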